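\documentclass[a4paper, 10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\Hom}{\mathrm{Hom}}

\title{Frame potentials of three determinantal point processes on the sphere: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hirao evaluated the expected frame potentials of the spherical ensemble on $\bS^2$ and the harmonic ensemble on $\bS^d$, and bounded that of jittered sampling from an equal-area partition with small diameters. We give a short proof of these results that needs neither Riesz energies nor formulas for special functions. All three follow from one integral identity. For the harmonic ensemble, the integral is evaluated using only parity, the reproducing property of the kernel and one integration by parts.
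\end{abstract}

\section{Introduction}
\label{sect:intro}

For $d \geq 1$, we write $\bS^d$ for the unit sphere of $\R^{d+1}$, $\langle \cdot, \cdot \rangle$ for the Euclidean inner product and $\sigma_d$ for the uniform probability measure on $\bS^d$. Benedetto and Fickus~\cite{BF03} associated with points $\x_1, \ldots, \x_n \in \bS^d$ the \textit{frame potential}
\[
\FP(\{ \x_i \}_{i=1}^n) = \sum_{i,j=1}^n \langle \x_i, \x_j \rangle^2 .
\]
This quantity is at least $n^2/(d+1)$. Equality holds exactly when the points form a \textit{finite unit norm tight frame} (FUNTF), that is, when $\sum_i \langle \x, \x_i \rangle^2$ is constant for $\x \in \bS^d$. For a random configuration, the number of interest is therefore the excess
\[
\Delta = \bE(\FP(\{ \x_i \}_{i=1}^n)) - \frac{n^2}{d+1}.
\]

Independent uniform points have $\Delta = dn/(d+1)$. Hirao~\cite{H21} proved that three \textit{determinantal point processes} (DPPs), whose definitions are recalled in Section~\ref{sect:dpp}, have an excess of smaller order. The purpose of this note is to simplify the proof of that theorem.

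\begin{thm}[{\cite[Theorem~1.1]{H21}}]
\label{thm:main1}
\begin{itemize}
\item[(i)] For the $n$-point spherical ensemble on $\bS^2$,
\[
\Delta = \frac{4n^2}{(n+1)(n+2)}.
\]
\item[(ii)] For the harmonic ensemble on $\bS^d$ with $n = \binom{d+L}{d} + \binom{d+L-1}{d}$ points, where $L \geq 0$ and $(d,L) \neq (1,0)$,
\[
\Delta = \left( \frac{d}{d+L} - \frac{d(d-1)}{(d+L)(d+2L+1)(d+2L-1)} \right) \binom{d+L}{d}.
\]
For fixed $d$, this is $O(n^{(d-1)/d})$ as $n \to \infty$.
\item[(iii)] For the $n$-point jittered sampling point process of Definition~\ref{def:jspp}, whose cells have diameter at most $c/n^{1/d} < \sqrt{2}$,
\[
0 \leq \Delta \leq n - n \left( 1 - \frac{c^2}{2 n^{2/d}} \right)^2 .
\]
\end{itemize}
\end{thm}

The pair $(d,L) = (1,0)$, a single point on the circle, is left out only because the expression in (ii) is then undefined.

Theorem~\ref{thm:main1} can also be read in terms of the \textit{analysis matrix} $X_n$, the $n \times (d+1)$ matrix with rows $\x_1^T, \ldots, \x_n^T$. The points form a FUNTF precisely when $X_n^T X_n$ is $n/(d+1)$ times the identity matrix $\cI_{d+1}$. The next statement measures the deviation in the Frobenius norm $\| \cdot \|_{\cF}$.

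\begin{thm}[{\cite[Theorem~1.2]{H21}}]
\label{thm:main2}
In each of the three cases of Theorem~\ref{thm:main1}, with $\Delta$ as evaluated or bounded there,
\[
\bE \Big( \Big\| \frac{1}{n} X_n^T X_n - \frac{1}{d+1} \cI_{d+1} \Big\|_{\cF}^2 \Big) = \frac{\Delta}{n^2}.
\]
\end{thm}

\begin{rem}
\label{rem:1}
\begin{enumerate}
\item[(i)] In \cite{H21}, parts (i) and (ii) of Theorem~\ref{thm:main1} are reduced to the two Riesz energies $\sum \| \x_i - \x_j \|^2$ and $\sum \| \x_i - \x_j \|^4$. Part (i) then rests on the energy formula of Alishahi and Zamani~\cite{AZ15}. Part (ii) uses the continuous Riesz energies of the sphere, and a double sum of integrals of Gegenbauer polynomials that is evaluated from their recurrence and orthogonality relations. Another route to the two energies is the later formula of Borda, Grabner and Matzke~\cite[Section~3]{BGM23}, based on connection coefficients of Jacobi polynomials. None of these tools is needed below.

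\item[(ii)] We work with $1 - \langle \x, \y \rangle^2$ and do not expand it. This gives one integral for $\Delta$ (Lemma~\ref{lem:1}). The identity is an instance of the standard formula for pair sums of a DPP (see, e.g., \cite[Proposition~1]{BMO16}), and for the harmonic ensemble the same integral occurs in \cite{H21} as a difference of two terms. The main simplification is its evaluation by Lemma~\ref{lem:2}. For jittered sampling we keep the diameter estimate of \cite{H21}, whose method comes from Brauchart et al.~\cite{BSSW14}.
\end{enumerate}
\end{rem}

\section{DPPs on the Sphere}
\label{sect:dpp}

We refer to Hough et al.~\cite{HKPV09} for the general theory.

\begin{dfn}
\label{def:dpp}
A simple point process $\{ \x_i \}$ on $\bS^d$ is a DPP with Hermitian kernel $\cK$ if, for each $k \geq 1$, its $k$-point correlation function with respect to $\sigma_d$ is $\rho_k(\y_1, \ldots, \y_k) = \det (\cK(\y_i, \y_j))_{i,j=1}^k$.
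\end{dfn}

Only $\rho_2$ is used here. It is characterized by
\begin{equation}
\label{eq:pair}
\bE \Big( \sum_{i \neq j} f(\x_i, \x_j) \Big) = \int_{\bS^d} \int_{\bS^d} f(\x,\y) \rho_2(\x,\y) \, d\sigma_d(\x) \, d\sigma_d(\y)
\end{equation}
for Borel functions $f \geq 0$. Each of the three processes below has exactly $n$ points and satisfies $\cK(\x,\x) = n$, so that
\begin{equation}
\label{eq:rho}
\rho_2(\x,\y) = n^2 - |\cK(\x,\y)|^2 .
\end{equation}

The first is the \textit{spherical ensemble}. Take two independent $n \times n$ matrices $A$, $B$ with independent standard complex Gaussian entries, and send the eigenvalues of $A^{-1}B$ to $\bS^2$ by the inverse stereographic projection $z \mapsto (2 \operatorname{Re} z, 2 \operatorname{Im} z, |z|^2 - 1)/(1 + |z|^2)$. By Krishnapur~\cite{K09}, the eigenvalues are determinantal with kernel $(1 + z \bar{w})^{n-1}$ relative to the measure on $\bC$ with density $n \pi^{-1} (1+|z|^2)^{-n-1}$. Since $\sigma_2$ corresponds to the density $\pi^{-1} (1+|z|^2)^{-2}$, the kernel relative to $\sigma_2$ satisfies
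\begin{equation}
\label{eq:spherical}
|\cK(\x,\y)|^2 = n^2 \left( \frac{|1 + z \bar{w}|^2}{(1+|z|^2)(1+|w|^2)} \right)^{n-1} = n^2 \left( \frac{1 + \langle \x, \y \rangle}{2} \right)^{n-1},
\end{equation}
where $\x$, $\y$ are the images of $z$, $w$; see also \cite{AZ15}.

The second is the \textit{harmonic ensemble} of Beltr\'an, Marzo and Ortega-Cerd\`a~\cite{BMO16}. Let $\cP_L(\bS^d) \subset L^2(\sigma_d)$ consist of the restrictions to $\bS^d$ of real polynomials of degree at most $L$, and put $n = \dim \cP_L(\bS^d)$. The kernel of the process is the reproducing kernel of this space. By invariance under the orthogonal group, it has the form $\cK(\x,\y) = R_L(\langle \x, \y \rangle)$ with a real polynomial $R_L$ of degree at most $L$. We need no formula for $R_L$, only its defining property
\begin{equation}
\label{eq:reproducing}
\int_{\bS^d} R_L(\langle \x, \y \rangle) f(\y) \, d\sigma_d(\y) = f(\x), \qquad f \in \cP_L(\bS^d).
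\end{equation}

The third is built from a partition of the sphere.

\begin{dfn}
\label{def:jspp}
Let $D_1, \ldots, D_n$ partition $\bS^d$ up to null sets, with $\sigma_d(D_i) = 1/n$ and with Euclidean diameters at most $c/n^{1/d} < \sqrt{2}$, where $c$ does not depend on $n$. The jittered sampling point process consists of independent points $\x_1, \ldots, \x_n$, with $\x_i$ uniform on $D_i$.
\end{dfn}

Its kernel is $\cK(\x,\y) = n \sum_i \1_{D_i}(\x) \1_{D_i}(\y)$. Here (\ref{eq:rho}) can be seen directly: by independence, $\rho_2(\x,\y) = n^2 \sum_{i \neq j} \1_{D_i}(\x) \1_{D_j}(\y) = n^2 - \cK(\x,\y)^2$ almost everywhere.

\section{Proofs of Theorems~\ref{thm:main1} and \ref{thm:main2}}
\label{sect:proofs}

\subsection{Proof of Theorem~\ref{thm:main1}}

\begin{lem}
\label{lem:1}
Every $n$-point process on $\bS^d$ satisfying (\ref{eq:rho}) has
\[
\Delta = \int_{\bS^d} \int_{\bS^d} (1 - \langle \x, \y \rangle^2) \, |\cK(\x,\y)|^2 \, d\sigma_d(\x) \, d\sigma_d(\y).
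\]
\end{lem}

\begin{proof}
The function $f(\x,\y) = 1 - \langle \x, \y \rangle^2$ vanishes for $\x = \y$, so $\FP(\{ \x_i \}_{i=1}^n) = n^2 - \sum_{i \neq j} f(\x_i, \x_j)$. By symmetry, each squared coordinate has mean $1/(d+1)$ under $\sigma_d$, so $f$ has mean $d/(d+1)$ under $\sigma_d \otimes \sigma_d$. Now apply (\ref{eq:pair}) and (\ref{eq:rho}).
\end{proof}

For a polynomial $p(t)$, let $M(p)$ be the mean of $p(\langle \x, \cdot \rangle)$ over $\bS^d$. In spherical coordinates with pole $\x$,
\[
M(p) = \kappa_d \int_{-1}^1 p(t) (1-t^2)^{d/2-1} \, dt ,
\]
where the constant $\kappa_d$ is fixed by $M(1) = 1$.

\bigskip

\noindent \textbf{Proof of Theorem~\ref{thm:main1}~(i).}
For $d = 2$ the weight in $M$ is constant, so $u = (1+t)/2$ is uniform on $[0,1]$. As $1 - t^2 = 4u(1-u)$, Lemma~\ref{lem:1} and (\ref{eq:spherical}) give
\[
\Delta = 4 n^2 \int_0^1 u^n (1-u) \, du = \frac{4n^2}{(n+1)(n+2)}.
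\]

\noindent \textbf{Proof of Theorem~\ref{thm:main1}~(ii).}
Let $V_m$ be the span of the monomials $t^m, t^{m-2}, \ldots$ with nonnegative exponents; thus $V_{-1} = \{0\}$.

\begin{lem}
\label{lem:2}
If $G \in V_m$ satisfies $M(Gp) = p(1)$ for all $p \in V_m$, then
\[
(d + 2m + 1) \, M\big( (1-t^2) G^2 \big) = d \, G(1).
\]
\end{lem}

\begin{proof}
Put $I = M((1-t^2) G^2)$. The function $t \, G(t)^2 (1-t^2)^{d/2}$ vanishes at $t = \pm 1$. Integrating its derivative over $[-1,1]$ gives
\[
I + 2 M\big( (1-t^2) \, t G G' \big) = d \, M(t^2 G^2).
\]
The term in $t^m$ cancels in $tG' - mG$, so $p = (1-t^2)(tG' - mG)$ lies in $V_m$. Hence $M(Gp) = p(1) = 0$, and the left-hand side equals $I + 2mI$. The choice $p = G$ gives $M(G^2) = G(1)$, so the right-hand side equals $d \, (G(1) - I)$.
\end{proof}

We apply this to the even and odd parts of $R_L$. Write $R_L = G_L + G_{L-1}$ with $G_m \in V_m$. For $m \in \{L, L-1\}$, let $\Hom_m$ be the space of homogeneous polynomials of degree $m$ restricted to $\bS^d$. Restriction is injective on such polynomials, so counting monomials gives $\dim \Hom_m = h_m := \binom{d+m}{d}$, with $h_{-1} = 0$.

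Since $\| \y \|^2 = 1$ on the sphere, $p(\langle \x, \cdot \rangle) \in \Hom_m$ for every $p \in V_m$. For $f \in \Hom_m$, we may replace $R_L$ by $G_m$ in (\ref{eq:reproducing}), because the other part contributes an odd integrand. Thus $G_m(\langle \x, \y \rangle)$ is the reproducing kernel of $\Hom_m$, and in particular $M(G_m p) = p(1)$ for $p \in V_m$. Moreover, $G_m(1) = \sum_k \varphi_k(\x)^2$ for an orthonormal basis $\{ \varphi_k \}$ of $\Hom_m$, and integration in $\x$ yields $G_m(1) = h_m$.

The product $G_L G_{L-1}$ is odd, so Lemmas~\ref{lem:1} and \ref{lem:2} give, with $s = d + 2L > 1$,
\begin{equation}
\label{eq:two-terms}
\Delta = M\big( (1-t^2) G_L^2 \big) + M\big( (1-t^2) G_{L-1}^2 \big) = \frac{d \, h_L}{s+1} + \frac{d \, h_{L-1}}{s-1}.
\end{equation}
Substituting $h_{L-1} = L h_L/(d+L)$ brings this to the stated form:
\[
\Delta = \frac{d \, h_L}{d+L} \left( \frac{d+L}{s+1} + \frac{L}{s-1} \right) = \frac{d \, h_L}{d+L} \left( 1 - \frac{d-1}{(s+1)(s-1)} \right).
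\]
Finally, $n = h_L + h_{L-1} \sim 2L^d/d!$ as $L \to \infty$, so (\ref{eq:two-terms}) gives $\Delta \leq dn/(s-1) = O(n^{(d-1)/d})$.

\bigskip

\noindent \textbf{Proof of Theorem~\ref{thm:main1}~(iii).}
The function $\cK^2$ has integral $n$ and vanishes unless $\x$ and $\y$ lie in a common cell. For such points, $\langle \x, \y \rangle = 1 - \| \x - \y \|^2/2 \geq 1 - c^2/(2n^{2/d}) > 0$, and hence
\[
0 \leq 1 - \langle \x, \y \rangle^2 \leq 1 - \left( 1 - \frac{c^2}{2n^{2/d}} \right)^2 .
\]
Both bounds now follow from Lemma~\ref{lem:1}. \qed

\begin{rem}
The splitting of $R_L$ by parity is classical, and $G_m$ is the Gegenbauer polynomial $C_m^{((d+1)/2)}$; see Delsarte, Goethals and Seidel~\cite{DGS77} and Reimer~\cite{R03}. The proof does not use this identification, but it explains why (\ref{eq:two-terms}) has just two terms. The factor $1 - t^2$ turns the weight in $M$ into $(1-t^2)^{d/2}$, which is the orthogonality weight of these polynomials. Lemma~\ref{lem:2} is thus a direct derivation of the known formula for their norms.
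\end{rem}

\subsection{Proof of Theorem~\ref{thm:main2}}

The symmetric matrix $S = X_n^T X_n = \sum_i \x_i \x_i^T$ has $\operatorname{tr} S = n$ and $\operatorname{tr} (S^2) = \FP(\{ \x_i \}_{i=1}^n)$. As in \cite{H21}, expanding the square gives
\[
\Big\| \frac{S}{n} - \frac{\cI_{d+1}}{d+1} \Big\|_{\cF}^2 = \frac{\operatorname{tr} (S^2)}{n^2} - \frac{2 \operatorname{tr} S}{n(d+1)} + \frac{1}{d+1} = \frac{\FP(\{ \x_i \}_{i=1}^n)}{n^2} - \frac{1}{d+1},
\]
and the expectation of the last expression is $\Delta/n^2$. \qed

\end{document}
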